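# WHEN DOES EIGENVECTOR ILL-CONDITIONING FORCE GMRES TO LEVEL ITS POLYNOMIAL?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GMRES residual norm can be bounded by using polynomials that take a common value at eigenvalues whose eigenvectors are nearly dependent. We ask when this leveling is unavoidable. We consider matrices with distinct nonzero eigenvalues whose eigenvectors form mutually orthogonal groups, a single group being allowed, and we take the worst case over complex right-hand sides. For fixed group sizes, we show that the leveled min-max bound is asymptotically exact for every spectrum if and only if a geometric measure of dependence tends to zero in each group. An equivalent condition is a singular value gap whose limiting singular subspace is connected in the matroid sense. For a single group, the condition forces complete stagnation for every spectrum outside finitely many hypersurfaces. Large norms of all nontrivial spectral projectors do not suffice. The steps lost to leveling are the gaps of a numerical semigroup.

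**Key words.** worst-case GMRES, constrained min-max problem, complete stagnation, eigenvector conditioning

**AMS subject classifications.** 65F10, 15A60

## 1. Introduction.

Given a nonsingular $A\in\mathbb C^{n\times n}$ and a zero initial guess, the GMRES method [15] for $Ax=b$ minimizes $\|p(A)b\|$ at step $m$ over the set $\mathbb P_m^*$ of polynomials of degree at most $m$ with $p(0)=1$. The *worst-case* and *ideal* GMRES values are

$$\psi_m(A)=\max_{b\in\mathbb C^n,\ \|b\|=1}\ \min_{p\in\mathbb P_m^*}\|p(A)b\|,\qquad \varphi_m(A)=\min_{p\in\mathbb P_m^*}\|p(A)\|.$$

Throughout, $A=X\Lambda X^{-1}$ has distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_n$. The classical estimate is

$$\psi_m(A)\le\varphi_m(A)\le\kappa(X)\min_{p\in\mathbb P_m^*}\max_i|p(\lambda_i)|. \tag{1.1}$$

Equality holds for unitary $X$ [7, 11]. In general $\psi_m$ can be much smaller than $\varphi_m$ [17, 5], the factor $\kappa(X)$ can be very pessimistic [4], and the spectrum alone does not restrict the convergence curve [8].

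Sacchi and Simoncini [16] studied bases in which only some eigenvectors are nearly dependent. They removed $\kappa(X)$ from (1.1) by constraining the polynomial to take almost equal values at the affected eigenvalues. Their theorems are upper bounds. On the basis of experiments, they suggested that GMRES really obeys the constraint, and that an "intrinsically ill-conditioned" basis causes a long delay. We ask the converse question that this raises: *for exactly which eigenvector bases is leveling unavoidable, wherever the eigenvalues lie?*

The closest answer we know is due to Zavorin, O'Leary, and Elman [19, 20], who expressed complete stagnation, $\psi_{n-1}(A)=1$, as a nonlinear system. For $n=2$ they showed that every spectrum stagnates once the basis is sufficiently ill-conditioned. They partly extended this to a special class of larger bases, called extreme. We give a necessary and sufficient condition in every dimension, and we treat all steps.

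The condition involves one number. For a matrix $X=[x_1,\dots,x_k]$ with $k\ge2$ independent columns, let

$$\delta(X):=\inf_{\|w\|=1}\left\|\frac{x_1}{w^Hx_1}-\frac1{k-1}\sum_{i=2}^k\frac{x_i}{w^Hx_i}\right\|, \tag{1.2}$$

where all denominators must be nonzero. Thus we scale the eigenvectors to end on a hyperplane at unit distance from the origin, and measure how far one of them is from the centroid of the others. Suppose that the eigenvectors form mutually orthogonal groups of fixed sizes. We prove that the leveled bound is asymptotically exact for all spectra precisely when $\delta\to0$ in each group. This covers the block model of [16, section 4] with any coupling matrix.

The paper is organized as follows. Section 2 treats a single group, and section 3 compares $\delta$ with the norms of the spectral projectors. Section 4 gives the two-sided bound for several groups, together with its converse. Section 5 locates the steps that are lost. Two geometric lemmas are proved in the appendices.

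## 2. Ill-conditioning of a single group.

### 2.1. The ill-conditioning measure.

For $\nu\in\mathbb C^k$ and $F\subseteq\{1,\dots,k\}$, write $\nu(F)=\sum_{i\in F}\nu_i$, and let $\Sigma\nu$ be the sum of all entries. We call $F$ *proper* if neither it nor its complement is empty. We call $\nu$ *nonresonant* if $\nu(F)\ne0$ for every proper $F$. The entrywise product is denoted by $\circ$.

A subspace $L\subseteq\mathbb C^k$ is *connected* if it is not invariant under the coordinate projector $D_F$ for any proper $F$. Equivalently, the rows of a basis matrix of $L$ form a connected matroid. Since $(\bar z\circ y)(F)=(D_Fz)^Hy$, we have

$$z\in L,\quad y\perp L,\quad \bar z\circ y\text{ nonresonant}\quad\Longrightarrow\quad L\text{ connected}. \tag{2.1}$$

For $X$ with $k$ independent columns, define

$$N_X(\nu):=\inf\{\|w\|\,\|Xs\|:\ (w^Hx_i)s_i=\nu_i,\ i=1,\dots,k\},$$

$$\eta(X):=\sup_{\|\nu\|_1=1}\big(N_X(\nu)-|\Sigma\nu|\big).$$

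The function $N_X$ is absolutely homogeneous. It is unchanged if the columns of $X$ are scaled or an isometry is applied to them, so we may take $X$ square. Moreover,

$$\delta(X)=N_X(\omega),\qquad \omega:=\Big(1,-\tfrac1{k-1},\dots,-\tfrac1{k-1}\Big)^T,$$

and $\omega$ is nonresonant with $\Sigma\omega=0$. Rank-one factorizations of this kind are a standard tool in operator theory; see [3].

Let $\nu^\Lambda_i=\prod_{l\ne i}\lambda_l/(\lambda_l-\lambda_i)$ be the values at zero of the Lagrange polynomials of the spectrum. The last part of the next lemma is a variational form of the stagnation system of [20].

**Lemma 2.1.** (i) *It holds that $|\Sigma\nu|\le N_X(\nu)\le k\|\nu\|_1$.*

(ii) *If $A=X\Lambda X^{-1}$ and $\sum_i\nu_i\lambda_i^l=0$ for $l=1,\dots,m$, then $|\Sigma\nu|\le\psi_m(A)N_X(\nu)$.*

(iii) *It holds that $\psi_{n-1}(A)=1/N_X(\nu^\Lambda)$.*

*Proof.* The lower bound in (i) follows from $w^HXs=\Sigma\nu$. For the upper bound, take $X$ square with unit columns. A uniformly random unit vector $w$ satisfies $|w^Hx_i|<1/k$ with probability at most $(k-1)/k^2$. Hence some unit $w$ has $|w^Hx_i|\ge1/k$ for all $i$, and we set $s_i=\nu_i/(w^Hx_i)$.

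In (ii), every admissible pair satisfies $w^Hp(A)Xs=\Sigma\nu$ for all $p\in\mathbb P_m^*$. Take for $p$ the GMRES polynomial of $Xs$.

For (iii), note that $\nu^\Lambda$ is the only vector with sum one that satisfies the hypothesis of (ii) for $m=n-1$. This gives one inequality. Conversely, let a unit vector $b$ have residual $r\ne0$ at step $n-1$. Then $r\perp A^lb$ for $1\le l<n$, and $r^Hb=\|r\|^2$. Therefore $w=r/\|r\|^2$ and $s=X^{-1}b$ are admissible for $\nu^\Lambda$, and $N_X(\nu^\Lambda)\le1/\|r\|$. ∎

### 2.2. A characterization of forced stagnation.

We need two lemmas. The first solves the stagnation system in the singular limit and is proved in Appendix A.

**Lemma 2.2.** *Let $k\ge2$, and let $L\subset\mathbb C^k$ be connected. Let $Q$ be Hermitian positive semidefinite with range in $L$, and suppose that $L_-:=L\cap\ker Q$ is not connected. On*

$$W=\{(z,y,t):\ z\in L,\ z_1=1,\ \text{all }z_i\ne0,\ Qz\ne0,\ y\perp L,\ t\in\mathbb C\}$$

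*define*

$$\Psi(z,y,t)=\bar z\circ\Big(y+t\,\frac{Qz}{z^HQz}\Big).$$

*Then, over the set of nonresonant vectors, $\Psi$ is a proper map with nonzero Brouwer degree.*

Here $W$ is open in a complex affine space of dimension $k$, and $\Sigma\Psi=t$. The zero subspace is not connected, so $L_-=\{0\}$ is allowed.

The second lemma lets us include resonant spectra, such as $\{1,2,3\}$, for which $\nu^\Lambda=(3,-3,1)^T$. Its content is the uniformity in $X$. It is proved in Appendix B.

**Lemma 2.3.** *For fixed $k$, the functions $N_X$, with $X$ ranging over all nonsingular $k\times k$ matrices, are uniformly equicontinuous on bounded subsets of $\mathbb C^k$.*

We can now state the main result of this section. Singular values are ordered decreasingly.

**Theorem 2.4.** *Let $k\ge2$. For a sequence of nonsingular $k\times k$ matrices $X_j$, the following are equivalent.*

(a) *$\delta(X_j)\to0$.*

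(b) *Every subsequence has a further subsequence along which, after a suitable column scaling of each $X_j$ and for some $1\le d<k$, we have $\sigma_{d+1}(X_j)/\sigma_d(X_j)\to0$ and the span of the first $d$ right singular vectors converges to a connected subspace.*

(c) *For each nonresonant $\nu$ with $\Sigma\nu=1$ and all sufficiently large $j$, there is a unit vector $b$ with $\overline{X_j^Hb}\circ X_j^{-1}b=\nu$.*

(d) *$\eta(X_j)\to0$.*

*Proof.* Once a column scaling is chosen, put $H_j=(X_j^HX_j)^{-1}$, with eigenvalues $h_i=\sigma_i^{-2}$. Passing to a subsequence, we may assume that its orthonormal eigenvectors converge to $v_1,\dots,v_k$ and that each ratio $h_{i+1}/h_i$ converges in $[1,\infty]$. Call $i$ a *gap index* if this limit is infinite, and put $L_i=\operatorname{span}\{v_1,\dots,v_i\}$.

(a)⇒(b). Choose pairs $(w_j,s_j)$ admissible for $\omega$ with $\|w_j\|\|X_js_j\|\to0$. Scale the columns so that $X_j^Hw_j=\mathbf 1$, the vector of ones. Then $s_j=\omega$, and

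$$(\mathbf 1^HH_j\mathbf 1)(\omega^HH_j^{-1}\omega)\to0.$$

Let $a$ be the largest index with $v_a^H\mathbf 1\ne0$, and $a'$ the smallest with $v_{a'}^H\omega\ne0$. For large $j$ the product is at least a positive constant times $h_a/h_{a'}$. Hence there is a gap index $d$ with $a\le d<a'$. Since $\mathbf 1\in L_d$ and $\omega\perp L_d$, the space $L_d$ is connected by (2.1).

(b)⇒(c). Suppose that (c) fails for some $\nu$ along a subsequence. Refine and scale as in (b), which does not affect the equation in (c). Let $d$ be the *smallest* gap index for which $L:=L_d$ is connected, and multiply $X_j$ by a scalar so that $h_d=1$. If $\Pi_j$ is the orthogonal projector onto the first $d$ eigenvectors of $H_j$, then

$$H_j\Pi_j\to Q,\qquad H_j^{-1}(I-\Pi_j)\to0$$

for some semidefinite $Q$ with range in $L$. The space $L\cap\ker Q$ is either zero or $L_{d'}$ for the preceding gap index $d'$. It is not connected, so Lemma 2.2 applies.

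For $(z,y,t)\in W$ with $t\ne0$, set

$$\rho=\frac{t}{z^HQz},\qquad z_j=\Pi_jz+\rho^{-1}H_j^{-1}(I-\Pi_j)y,\qquad \Psi_j(z,y,t)=\bar z_j\circ(\rho H_jz_j).$$

Then $z_j\to z$, and $\rho H_jz_j=\rho H_j\Pi_jz+(I-\Pi_j)y\to\rho Qz+y$. Thus $\Psi_j\to\Psi$ locally uniformly where $t\neq0$.

The set $\Psi^{-1}(\nu)$ is compact and lies in $\{t=1\}$. By the stability of a nonzero degree, $\Psi_j=\nu$ has a solution for all large $j$. Summing the entries gives $\rho\, z_j^HH_jz_j=1$, so $\rho>0$. The vector $b=\sqrt\rho\,X_j^{-H}z_j$ has unit norm and solves the equation in (c), a contradiction.

(c)⇒(d). By homogeneity and Lemma 2.1(i), $N_{X_j}(\nu)\to|\Sigma\nu|$ on a dense set of vectors $\nu$. By Lemma 2.3 the convergence is uniform on the unit sphere.

(d)⇒(a). We have $\delta(X)\le2\eta(X)$. ∎

**Corollary 2.5.** *For each $k\ge2$ there are constants $K_k,\theta_k>0$ such that*

$$\eta(X)\le K_k\,\delta(X)^{\theta_k} \tag{2.2}$$

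*for all $X$ with $k$ independent columns. In particular, for $n\ge2$,*

$$\psi_{n-1}(A)\ge\big(1+K_n\,\delta(X)^{\theta_n}\|\nu^\Lambda\|_1\big)^{-1}.$$

*If $\nu^\Lambda$ is nonresonant, there is $\delta_0(\Lambda)>0$ such that $\delta(X)<\delta_0(\Lambda)$ implies $\psi_{n-1}(A)=1$.*

*Proof.* The function $t\mapsto\sup\{\eta(X):\delta(X)\le t\}$ is semialgebraic by the Tarski–Seidenberg theorem. It is bounded by $k$, and it tends to zero with $t$ by Theorem 2.4. Near $0^+$ a semialgebraic function is given by a convergent Puiseux series [1], and (2.2) follows. The second bound follows from Lemma 2.1(iii). If the last assertion failed, some sequence would satisfy (a) but not (c). ∎

*Remark* 2.6. The number $\nu^\Lambda(F)$ is the value at zero of the polynomial that interpolates the indicator of $F$. Hence the weights of $\Lambda+\sigma I$ are nonresonant for all but finitely many $\sigma$.

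## 3. A comparison with large spectral projectors.

One might call a basis intrinsically ill-conditioned when every spectral projector other than $0$ and $I$ is large. The next example shows that this does not force complete stagnation. It separates $\psi_3$ from $\varphi_3$, as Toh's defective example [17] does, but with a fixed simple positive spectrum.

**Proposition 3.1.** *For $\varepsilon>0$ let*

$$X=[\,e_2+\varepsilon e_4,\ e_1,\ e_1+\varepsilon e_2,\ e_1+\varepsilon e_3\,],\qquad\Lambda=\operatorname{diag}(11,13,10,12).$$

*Every nontrivial spectral projector of $A$ has norm at least $1/\varepsilon$, and $\varphi_3(A)\to1$ as $\varepsilon\to0$. Nevertheless, $\delta(X)\ge1/6$ and $\psi_3(A)<0.004$ for all $\varepsilon$.*

*Proof.* Write $p_i=p(\lambda_i)$. The entries $(1,2)$, $(1,3)$, and $(2,4)$ of $p(A)$ are

$$(p_3-p_2)/\varepsilon,\qquad(p_4-p_2)/\varepsilon,\qquad(p_1-p_3)/\varepsilon.$$

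This proves the claim on projectors. It also shows that the values $p_i$ of the ideal polynomial differ by at most $3\varepsilon$. Since $\sum_i\nu_i^\Lambda p_i=1$, they tend to one, and so does $\varphi_3(A)$.

Now let $(w,s)$ be admissible for $\nu$. Put $c=Xs$, $T=\|w\|\|c\|$, and $U=\bar w_2c_2+\bar w_4c_4$. Substitution gives

$$\nu_4-\bar w_3c_3=\bar w_1s_4,\quad \nu_1-U=-\varepsilon\bar w_2s_3,\quad \nu_1+\nu_3-U=\bar w_1s_3,\quad c_3=\varepsilon s_4.$$

Therefore

$$(\nu_4-\bar w_3c_3)(\nu_1-U)=-\bar w_2c_3\,(\nu_1+\nu_3-U).$$

If $T\le\min\{|\nu_1|,|\nu_4|\}$, this yields $(|\nu_4|-T)(|\nu_1|-T)\le T(|\nu_1+\nu_3|+T)$, that is,

$$T\ge\frac{|\nu_1\nu_4|}{|\nu_1|+|\nu_4|+|\nu_1+\nu_3|}.$$

For larger $T$ the last inequality is trivial. Taking $\nu=\omega$ gives $\delta(X)\ge1/6$. Taking $\nu=\nu^\Lambda=(-780,-220,286,715)^T$ gives $\psi_3(A)\le1989/557700$. ∎

## 4. An analysis for localized ill-conditioning.

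**Assumption 4.1.** *The indices $1,\dots,n$ are partitioned into groups $C$, and the ranges of the corresponding column blocks $X_C$ are mutually orthogonal.*

A group is *nontrivial* if $|C|\ge2$, and $n_0$ denotes the total size of the nontrivial groups. We assume that there is at least one. A polynomial is *level* if it is constant on the eigenvalues of each group. We set

$$E_m:=\min_{\substack{p\in\mathbb P_m^*\\ p\ \text{level}}}\ \max_i|p(\lambda_i)|,\qquad \eta:=\max_C\eta(X_C).$$

Groups of size one have $\eta(X_C)=0$. For the others, (2.2) bounds $\eta(X_C)$ in terms of $\delta(X_C)$ and $|C|$.

**Theorem 4.2.** *Under Assumption 4.1, at every step $m$,*

$$\psi_m(A)\le\varphi_m(A)\le E_m\le(1+M\eta)\,\psi_m(A). \tag{4.1}$$

*The constant $M$ depends only on the nontrivial groups of eigenvalues and on an upper bound $\varrho$ for the spectral radius. It does not otherwise depend on $n$, $m$, $X$, or the remaining eigenvalues.*

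*Proof.* If $p$ is level, then $p(A)$ acts as a scalar on each of the mutually orthogonal ranges of the $X_C$. Hence $\varphi_m\le E_m$.

For each group, choose a pair admissible for $\nu_C$, with $w_C$ in the range of $X_C$ and $\|w_C\|=\|X_Cs_C\|$. Assembling these pairs and using orthogonality, we obtain

$$N_X(\nu)\le\sum_CN_{X_C}(\nu_C)\le\sum_C|\nu(C)|+\eta\|\nu\|_1=:[\nu].$$

Let $V$ be the space of all $\nu$ with $\sum_i\nu_i\lambda_i^l=0$ for $l=1,\dots,m$. By Lemma 2.1(ii), $|\Sigma\nu|\le\psi_m[\nu]$ on $V$. Since $[\,\cdot\,]$ is a seminorm, the Hahn–Banach theorem extends $\Sigma$ from $V$ to a functional $\nu\mapsto\sum_if_i\nu_i$ with the same bound on $\mathbb C^n$.

The vector $f-\mathbf 1$ annihilates $V$, so $f_i=p(\lambda_i)$ for some $p\in\mathbb P_m^*$. Testing with $e_i$, and with $e_i-e_l$ for $i,l$ in the same group, gives

$$|p(\lambda_i)|\le(1+\eta)\psi_m,\qquad|p(\lambda_i)-p(\lambda_l)|\le2\eta\,\psi_m. \tag{4.2}$$

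It remains to make $p$ exactly level. Fix one index $i_C$ in each nontrivial group, and let $\mathcal Dp$ list the differences $p(\lambda_i)-p(\lambda_{i_C})$ for $i\in C\setminus\{i_C\}$. By interpolation, $\mathcal D$ is already surjective on polynomials of degree at most $n_0-1$. It also annihilates constants. Hence there is a polynomial $u$ with

$$\deg u\le\min\{m,n_0-1\},\quad u(0)=0,\quad\mathcal Du=\mathcal Dp,\quad\max_{|\zeta|\le\varrho}|u(\zeta)|\le M_0\|\mathcal Dp\|_\infty.$$

Only finitely many degree bounds occur, so one constant $M_0$ serves for all $m$. The polynomial $p-u\in\mathbb P_m^*$ is level, and (4.2) gives (4.1) with $M=1+2M_0$. ∎

The next theorem shows that no weaker form of ill-conditioning has this effect, even up to a constant factor.

**Theorem 4.3.** *Let the $n\times n$ matrices $X_j$ satisfy Assumption 4.1 for a fixed partition, and put $A_j=X_j\Lambda X_j^{-1}$. The following are equivalent, where $\Lambda$ ranges over all choices of distinct nonzero eigenvalues.*

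(a) *$\delta((X_j)_C)\to0$ for every nontrivial group $C$.*

(b) *$\psi_m(A_j)\to E_m$ for every $\Lambda$ and every $m$.*

(c) *There is $B>0$ such that $\liminf_j\psi_{n-1}(A_j)\ge E_{n-1}/B$ for every $\Lambda$.*

*Proof.* Theorems 2.4 and 4.2 give (a)⇒(b), and (b)⇒(c) is clear.

Assume (c). A level polynomial of degree at most $n-1$ may take arbitrary values $a_C$ on the groups, and its value at zero is $\sum_Ca_C\nu^\Lambda(C)$. Hence $E_{n-1}^{-1}=\sum_C|\nu^\Lambda(C)|$. Orthogonality gives $N_{X_C}(\nu_C)\le N_X(\nu)$. By Lemma 2.1(iii),

$$\limsup_jN_{(X_j)_C}(\nu^\Lambda_C)\le B\sum_{C'}|\nu^\Lambda(C')|. \tag{4.3}$$

Fix a group $C$ of size $k\ge2$. Give it the eigenvalues $1+t\mu_i$, where $\mu_1=0,\mu_2,\dots,\mu_k$ are the roots of $f(\zeta)=\zeta^k-\zeta$. Keep the other eigenvalues fixed and different from one.

As $t\to0$, the weights $\nu_i^\Lambda$ with $i\notin C$ stay bounded. So does $\nu^\Lambda(C)$, because $\Sigma\nu^\Lambda=1$. Thus the right-hand side of (4.3) is bounded. On the other hand, $t^{k-1}\nu_C^\Lambda$ tends to a nonzero multiple of $(1/f'(\mu_i))_i=-\omega$. Multiply (4.3) by $|t|^{k-1}$, let $t\to0$, and apply Lemma 2.3. This gives $N_{(X_j)_C}(\omega)\to0$. ∎

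We now return to the model of [16, section 4],

$$X=[\widehat X_1,\ \widehat X_2,\ \widehat X_2R_0+\varepsilon\widehat X_3],\qquad[\widehat X_1,\widehat X_2,\widehat X_3]\ \text{unitary}, \tag{4.4}$$

with $\Lambda=\operatorname{blkdiag}(\Lambda_1,\Lambda_2,\Lambda_3)$. Join column $i$ of the second block to column $l$ of the third whenever $(R_0)_{il}\ne0$. Take as groups the connected components of the resulting graph on all $n$ columns.

**Corollary 4.4.** *For every fixed $R_0$ and $\Lambda$ in the model (4.4), both $\psi_m(A)$ and $\varphi_m(A)$ tend to $E_m$ as $\varepsilon\to0$, at every step $m$.*

*Proof.* Different groups involve disjoint sets of columns of the unitary matrix, so Assumption 4.1 holds. If no group is nontrivial, then $A$ is normal and the claim is the equality case of (1.1). Up to an isometry, a nontrivial group has the form

$$X_C=\begin{bmatrix}I&R\\0&\varepsilon I\end{bmatrix},$$

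where the bipartite graph of $R$ is connected. As $\varepsilon\to0$, a singular value gap opens, and the leading right singular subspace tends to the range of $[I,R]^H$. This range is invariant under $D_F$ exactly when no edge joins $F$ to its complement. It is therefore connected, and Theorems 2.4 and 4.2 apply. ∎

*Remark* 4.5. The min-max bound [16, (4.10)] uses the constraint $p(\Lambda_2)R_0=(1-\varepsilon)R_0p(\Lambda_3)$ and carries a factor $\gamma\le1+\|R_0\|$. For $m\ge n_0$, a polynomial attaining $E_m$ can be made to satisfy that constraint by adding an interpolant that vanishes at zero and has size $O(\varepsilon E_m)$. Hence, for such $m$, that bound exceeds $\psi_m(A)$ by a factor of at most $\gamma(1+o(1))$ as $\varepsilon\to0$.

*Remark* 4.6. Suppose that Assumption 4.1 holds for $SX$ instead of $X$. A similarity by $S$ changes $\psi_m$ by a factor of at most $\kappa(S)$. Therefore

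$$\frac{E_m}{\kappa(S)(1+M\eta)}\le\psi_m(A)\le\kappa(S)E_m,$$

with $\eta$ computed from $SX$.

## 5. The steps that are lost.

In [16, Example 4.4], the length of the initial stagnation was observed to equal the number of constraints. For the worst case, Theorem 4.2 turns this count into a general rule, although the lost steps need not be consecutive.

Let $g=\sum_C(|C|-1)$, and let $G$ be the set of positive integers that are not the degree of a level polynomial. Part (i) below is the Weierstrass gap theorem for the algebra of level polynomials; see [9] for such algebras. Part (iv) adapts Buchweitz's obstruction for smooth curves [2].

**Proposition 5.1.** *Let Assumption 4.1 hold.*

(i) *The set $G$ has $g$ elements, all less than $n_0$. Its complement in $\{0,1,2,\dots\}$ is closed under addition.*

(ii) *If $m\in G$, then $\psi_m(A)\ge\psi_{m-1}(A)/(1+M\eta)$.*

(iii) *The set $G$ is invariant under shifts $\Lambda+\sigma I$. If $1\le m<n$ and $m\notin G$, then $E_m/E_{m-1}\to0$ as $|\sigma|\to\infty$.*

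(iv) *If $g\ge2$, then $\{a+b:a,b\in G\}$ has at most $3g-3$ elements.*

*Proof.* The $g$ constraints are independent on polynomials of degree at most $n_0-1$, and products of level polynomials are level. This proves (i). For $m\in G$ we have $E_m=E_{m-1}$, so (ii) follows from (4.1).

For (iii), translation preserves degrees. Translating and normalizing a level polynomial of degree $m$ gives $E_m=O(|\sigma|^{-m})$. Interpolation at $m$ eigenvalues gives $E_{m-1}\ge c|\sigma|^{1-m}$ for some $c>0$ and large $|\sigma|$.

For (iv), let $a\in G$. The rank of the constraints increases at degree $a$. Hence there is $\mu$, with $\mu(C)=0$ for all $C$, whose first nonzero moment $\sum_i\mu_i\lambda_i^l$ occurs at $l=a$. The function $f_a(\zeta)=\sum_i\mu_i/(\zeta-\lambda_i)$ vanishes at infinity to order exactly $a+1$.

Each product $f_af_b$ has at most double poles, located at the $n_0$ eigenvalues of the nontrivial groups. Its double-pole coefficients agree within each group of size two. The rational functions with these properties that vanish at infinity form a space of dimension at most $3g$, since a pair contributes $3$ and a larger group contributes $2|C|\le3(|C|-1)$. Vanishing to order four imposes three independent conditions, because $n_0\ge3$. Finally, products with different values of $a+b$ are linearly independent. ∎

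*Example* 5.2. For $g$ generic pairs, $G=\{1,\dots,g\}$. If all pairs have the same midpoint $\xi$, then $(\zeta-\xi)^2$ is level and $G=\{1,3,\dots,2g-1\}$, so every other step is lost.

A $3\times3$ matrix $R_0$ without zero entries, as in [16, Example 4.5], produces one group of six. Then $G=\{1,\dots,5\}$ and $\psi_5(A)\to1$ as $\varepsilon\to0$, although only three singular values of $X$ are small.

Buchweitz's set $\{1,\dots,12,19,21,24,25\}$ has $16$ elements and an additively closed complement, but it has $46$ pairwise sums. It is not the set $G$ of any choice of distinct eigenvalues and groups.

## 6. Conclusions.

For distinct nonzero eigenvalues and mutually orthogonal groups, we have characterized the eigenvector degenerations that force worst-case GMRES to level for every spectrum. The block model of [16] is always among them, while a basis whose nontrivial spectral projectors are all large need not be.

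Our results concern the worst complex right-hand side, which may depend on the step and on the basis. The constants in Corollary 2.5 come from compactness and are not explicit. For resonant spectra we have proved that $\psi_{n-1}\to1$ as $\delta(X)\to0$, but not that the value one is attained.

## Appendix A. Solving the limiting stagnation system.

We prove Lemma 2.2 in three steps. The case $t=0$ is the critical point problem for a product of powers of linear forms, whose generic solutions were counted by Varchenko [18] and by Orlik and Terao [13]. We need only their existence, which Step 2 proves directly. Below, $\Pi_Y$ is the orthogonal projector onto a subspace $Y$.

*Step 1: properness.* We first prove an auxiliary claim.

(∗) *Let $a^l\in Y$ with $\|a^l\|\ge1$. Suppose that $\Pi_Yb^l$ is bounded and that $\bar a^l\circ b^l$ tends to a nonresonant vector $\nu$. Then the entries of $a^l$ stay away from zero for large $l$.*

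Otherwise, along a subsequence, the entries in some proper set $F$ tend to zero while the others stay away from zero. The entries of $b^l$ outside $F$ are then bounded. Using a fixed right inverse of $D_F:Y\to D_FY$, choose $v^l\in Y$ with $D_Fv^l=D_Fa^l$ and $v^l\to0$. Then $(v^l)^Hb^l=(v^l)^H\Pi_Yb^l\to0$. Entrywise summation shows that the same quantity tends to $\nu(F)\ne0$. This proves (∗).

Now take a sequence $(z,y,t)$ in $W$ whose images tend to a nonresonant $\nu$. Then $t\to\Sigma\nu$. Put $s=y+tQz/(z^HQz)$, so that $s\perp L_-$. Since $Q$ is positive definite on $L\cap L_-^\perp$, there is a constant $c_Q$ with

$$\|\Pi_{L_-^\perp}z\|\,\|\Pi_Ls\|\le c_Q|t|. \tag{A.1}$$

We may rescale $(z,s)$ to $(\alpha z,s/\alpha)$ with $\alpha>0$.

Suppose that $\|z\|\|\Pi_Ls\|\to\infty$ along a subsequence. Scale so that $\|\Pi_Ls\|=1$, and hence $\|z\|\to\infty$. By (A.1), claim (∗) applies with $Y=L_-^\perp$, $a^l=s$, and $b^l=z$. The entries of $s$ stay away from zero, so $z$ is bounded, a contradiction.

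Thus $\|z\|\|\Pi_Ls\|$ is bounded. Scale so that $\|z\|=1$, and apply (∗) with $Y=L$, $a^l=z$, and $b^l=s$. The entries of $z$ stay away from zero. Returning to the normalization $z_1=1$, we find a subsequence along which $z\to z^*$, with no zero entries, and $s\to s^*$.

If $Qz^*=0$, then $z^*\in L_-$ and $s^*\perp L_-$, contradicting (2.1). Hence $Qz^*\ne0$, and the subsequence converges in $W$. This proves properness. The nonresonant vectors form a connected open set, so the degree is constant on it.

*Step 2: existence for $t=0$.* We claim that, for every connected $L$, the Zariski closure $\mathcal V$ of $\{\bar z\circ y:z\in L,\ y\perp L\}$ is the hyperplane $\{\Sigma\nu=0\}$. The set $\mathcal V$ lies in that hyperplane. It is irreducible, being the closure of a polynomial image of $\bar L\times L^\perp$.

We use induction on $k$, the case $k=1$ being trivial. Tutte's theorem states that, for any element of a connected matroid, its deletion or its contraction leaves a connected matroid [14, Theorem 4.3.1]. Thus one of the spaces

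$$L'=\{(z_1,\dots,z_{k-1}):z\in L\},\qquad L''=\{z'':(z'',0)\in L\}$$

is connected. A pair in $L'\times L'^\perp$ extends to a pair in $L\times L^\perp$ with $y_k=0$. A pair in $L''\times L''^\perp$ extends to one with $z_k=0$. In either case, by induction, $\mathcal V$ contains the $(k-2)$-dimensional space $\{\Sigma\nu=0,\ \nu_k=0\}$.

By connectedness, $e_k$ lies in neither $L$ nor $L^\perp$. Hence $\mathcal V$ also contains a point with $\nu_k\ne0$. Irreducibility gives $\dim\mathcal V=k-1$, as claimed.

*Step 3: the degree.* Scaling to $z_1=1$ does not change the closure in Step 2. The map $\Psi_0(z,y)=\bar z\circ y$ is therefore a dominant polynomial map in $(\bar z,y)$ between affine spaces of dimension $k-1$. Its image contains a nonempty open set. By Sard's theorem, it contains a nonresonant regular value $\nu$.

Every preimage of $\nu$ has all $z_i\ne0$, and it has $Qz\ne0$ by (2.1). These preimages, with $t=0$, therefore form $\Psi^{-1}(\nu)$. Since $\Sigma\Psi=t$, the differential of $\Psi$ at these points is block triangular, with diagonal blocks $d\Psi_0$ and the identity. The block $d\Psi_0$ is invertible and complex linear in $(\bar z,y)$. All preimages thus have the same orientation sign, and the degree is nonzero. ∎

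## Appendix B. Continuity uniformly in the eigenvector basis.

We prove Lemma 2.3 using three standard facts.

1. From nonempty sets depending semialgebraically on $t>0$, one can select a point semialgebraically in $t$. Near $0^+$ its coordinates are convergent Puiseux series with finitely many negative powers [1].
2. The normalized blow-up of a nonzero coherent ideal on an irreducible analytic set is a proper surjection from an irreducible normal space. That space is smooth in codimension one, and the preimage of the zero set of the ideal is a hypersurface [6].
3. A holomorphic map from an analytic set of pure dimension $a$ to $\mathbb C^b$ is open if all its fibers have dimension at most $a-b$. This is Remmert's open mapping theorem [12].

The isotropy argument below is of the kind used for relative conormal spaces in singularity theory [10].

*Reduction to a curve.* Write $u=\bar w$ and $c=Xs$, so that $\nu=(X^Tu)\circ(X^{-1}c)$. Suppose that the lemma fails on the unit ball. Then there is $\beta>0$ such that, for every $t>0$, some $X,u,c,\nu'$ satisfy

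$$\|\nu\|_1\le1,\quad\|\nu-\nu'\|_1\le t,\quad\|u\|^2=\|c\|^2\le k+\beta,\quad N_X(\nu')\ge\|u\|\|c\|+\beta. \tag{B.1}$$

These conditions are semialgebraic. By fact 1, after a substitution $t=\tau^q$, the data may be taken to be convergent Laurent series in $\tau$. The matrix $X(\tau)$ is then meromorphic on a disk $\mathbb D$, and holomorphic and nonsingular for $\tau\ne0$. The bounded data converge: $u\to u^0$, $c\to c^0$, and $\nu,\nu'\to\nu^0$.

Let $\Gamma\subset\mathbb D\times\mathbb C^{3k}$ be the closure of the graph

$$\{(\tau,u,c,\nu):\ \tau\ne0,\ u,c\in\mathbb C^k,\ \nu=(X(\tau)^Tu)\circ(X(\tau)^{-1}c)\}.$$

It is an irreducible analytic set of dimension $2k+1$, and it contains $(0,u^0,c^0,\nu^0)$. It suffices to show that $\pi(\tau,u,c,\nu)=(\tau,\nu)$ is open on $\Gamma$. Indeed, for small $\tau>0$ the vector $\nu'(\tau)$ is then realized, for $X(\tau)$, by a pair arbitrarily close to $(u^0,c^0)$. This contradicts (B.1).

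*The fibers of $\pi$.* By fact 3, we must show that all fibers have dimension at most $k$. Put $r=X(\tau)^Tu$ and $s=X(\tau)^{-1}c$. A fiber with $\tau\ne0$ is the product of the $k$ plane curves $r_is_i=\nu_i$, so it has dimension $k$.

Let $Z$ be the fiber over a point $(0,\nu^*)$. Take the normalized blow-up of the ideal $(\tau,\nu-\nu^*)$ on $\Gamma$, and let $D$ be a component of the preimage of $Z$. Near a general point of $D$ there are coordinates $(\xi_0,\xi)$ in which

$$D=\{\xi_0=0\},\qquad\tau=\xi_0^{a},\qquad s_i=\xi_0^{a_i}f_i.$$

Here $a\ge1$ and the $a_i$ are integers, and the $f_i$ are holomorphic without zeros. On a slice where $\xi_0$ is a nonzero constant, $X(\tau)$ is constant. On that slice,

$$\sum_idu_i\wedge dc_i=\sum_idr_i\wedge ds_i=\sum_id\nu_i\wedge\frac{ds_i}{s_i}=\sum_id\nu_i\wedge\frac{df_i}{f_i}.$$

The first and last expressions are holomorphic in $(\xi_0,\xi)$, so they also agree on the slice $D$. There $\nu$ is constant, and the last expression vanishes.

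Consequently the differential of $(u,c):D\to\mathbb C^{2k}$ has, at general points, an isotropic image for the symplectic form $\sum_idu_i\wedge dc_i$. Its rank is at most $k$, so the image of $D$ in $Z$ has dimension at most $k$. Locally, finitely many such images cover $Z$. Hence $\dim Z\le k$. ∎
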